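# Worst-Case Effort and Gain Growth in Prescribed-Time Control of Interconnected Integrator Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prescribed-time controllers reach the origin by a deadline $T$ using gains built from "blow-up" functions, which may differ among the subsystems of an interconnection. In this paper, we ask what the interconnection demands of these functions and what it costs to meet the deadline. We consider chains of integrators with unknown time-varying couplings that satisfy known entrywise linear bounds. Whenever robust prescribed-time regulation is possible, we show that the least worst-case $L^1$ control effort from a state $x$, over all causal controllers, is within constant factors of $\sum_\alpha T^{-h^*_\alpha}|x_\alpha|$ for $T\le1$. The exponents solve a linear program that depends only on the subsystem orders and the coupling pattern. This order of effort is attained by decentralized linear state feedback. A second linear program determines, within a factor equal to the largest subsystem order, the polynomial degree that local gains need for prescribed-time exponential convergence. The exponents can be fractional or exponentially large. As an example, we give a line of $N$ fourth-order subsystems with arbitrarily weak couplings that requires effort of order $T^{-(5\cdot2^{N-1}-2)}$ and local gains of degree at least $2^N$.

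## I. Introduction

In prescribed-time control, the state must converge to zero by a time $T$ that the designer fixes independently of the initial condition. Designs based on state scaling [1], time scaling [2], and linear time-varying feedback [3] achieve this with gains that grow without bound, typically as powers of $T/(T-t)$. Decentralized designs [4] and small-gain results [5] are also available.

Krishnamurthy, Khorrami, and Tzes [6] studied interconnections of prescribed-time input-to-state stable systems with different blow-up functions. Their analysis rests on polynomially bounded blow-up functions, prescribed-time exponential convergence, and Lyapunov certificates for the subsystems. The certificates are assumed to be given, and the polynomial degrees are essentially a free choice (their examples use two and three). For an uncertain plant, however, the degrees are constrained. Speeding up one subsystem increases the peaks of its state, and these peaks disturb its neighbors, which may then have to be faster still.

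Two classical lines of work are closest to this issue:

- *Structural conditions for high-gain stabilization.* Ikeda and Šiljak [7], Sezer and Šiljak [8], and Yu and Sezer [9] identified coupling patterns that decentralized high-gain feedback can dominate. Wei [10] studied the uncertainty patterns that permit quadratic stabilization. Our graph condition and our use of different powers of one gain belong to this tradition.
- *The cost of fast controls.* Seidman [11] and Seidman and Yong [12] found the small-time cost of steering a known controllable linear time-invariant system of order $n$. In the $L^1$ norm, it is of order $T^{-K}$ with an integer $K\le n-1$.

Known limitations of prescribed-time control include the need for singular gains [13], [14] and sensitivity to measurement noise [15]. The recent paper [14] lists plant-dependent limits and limits on input energy as open problems. We are not aware of earlier sharp effort estimates for uncertain interconnections.

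In this paper, we determine the worst-case $L^1$ effort, up to constant factors, for interconnected integrator chains with entrywise bounded couplings. The lower bound holds for every causal controller, including centralized, nonlinear, and adaptive ones. The upper bound is attained by local linear controllers whose blow-up degrees are read from a linear program. We also bound from both sides the degree that local gains need for prescribed-time exponential convergence with a fixed deadline.

Section II formulates the problem. Section III introduces exponent profiles and derives upper and lower Lyapunov inequalities from them. Section IV contains the main results, Section V gives two examples, and Section VI concludes.

## II. Preliminaries

The time interval is $[0,T)$, and $\xi=T/(T-t)$. For vectors, $|\cdot|$ is the 1-norm and inequalities are element-wise. Differential inequalities hold almost everywhere.

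We consider $N$ subsystems with states $x_i=(x_{i,1},\dots,x_{i,n_i})$, scalar inputs $u_i$, and total order $n=\sum_i n_i$. Define
$$\mathcal V=\{(i,k):0\le k\le n_i\},\qquad \mathcal I=\{(i,k):1\le k\le n_i\}.$$
For $\gamma=(i,k)$, write $\gamma^\pm=(i,k\pm1)$. We call $\gamma$ *terminal* if $k=n_i$ and *interior* if $0<k<n_i$. With the convention $x_{i,n_i+1}=u_i$, the dynamics are
$$\dot x_\alpha=x_{\alpha^+}+g_\alpha,\qquad g_\alpha=\sum_{\beta\in\mathcal I}\Delta_{\alpha\beta}(t)x_\beta,\qquad \alpha\in\mathcal I. \tag{1}$$

A coupling $\Delta$ is *admissible* if it is measurable and $|\Delta_{\alpha\beta}(t)|\le b_{\alpha\beta}$, where the $b_{\alpha\beta}\ge0$ are known constants. Along any trajectory, a nonlinear coupling with $|g_\alpha|\le\sum_\beta b_{\alpha\beta}|x_\beta|$ can be written in this form.

**Definition 1.** Causal Controller: A causal controller assigns to each initial state $x(0)$ and admissible $\Delta$ a locally integrable input $u$ on $[0,T)$. For the same $x(0)$, couplings that agree almost everywhere on $[0,t]$ must produce inputs that agree almost everywhere on $[0,t]$. The controller is *regulating* if $x(t)\to0$ as $t\to T$ for every $x(0)$ and every admissible $\Delta$.

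These are the nonanticipative strategies of differential games [16]. They include all well-posed static and dynamic feedback laws.

**Definition 2.** Worst-Case Effort: For $x(0)=x_0$, the worst-case effort is
$$J_T(x_0)=\inf\ \sup_\Delta\int_0^T|u(t)|\,dt,$$
where the infimum is over regulating causal controllers.

**Definition 3.** Prescribed-Time Exponential Convergence: A signal is prescribed-time exponentially convergent if it is $O(e^{-c\xi})$ as $t\to T$ for some $c>0$. This is equivalent to the definition in [6].

The blow-up functions used below are positive multiples of $\xi^d$ with *degree* $d\ge2$. They are polynomially bounded in the sense of [6].

**Definition 4.** Coupling Graph: Define a matrix $G$ indexed by $\mathcal V$ by setting $G_{\gamma\alpha}=b_{\alpha\gamma^+}$ for non-terminal $\gamma$ and $\alpha\in\mathcal I$, with all other entries zero. The coupling graph on $\mathcal V$ has a *chain edge* $\gamma\to\gamma^+$ for each non-terminal $\gamma$, and a *coupling edge* $\gamma\to\alpha$ whenever $G_{\gamma\alpha}>0$.

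For every vector $p$ indexed by $\mathcal V$, we have
$$\sum_{\alpha,\beta\in\mathcal I}p_\alpha b_{\alpha\beta}|x_\beta|=\sum_{\gamma\in\mathcal V}(Gp)_\gamma|x_{\gamma^+}|. \tag{2}$$

**Condition (A).** No directed cycle of the coupling graph contains a chain edge, and the spectral radius satisfies $\rho(G)<1$.

Theorem 1 will show that no regulating controller exists when this condition fails.

## III. Exponent Profiles and Lyapunov Inequalities

**Definition 5.** Exponent Profile: A profile is a function $h:\mathcal V\to\mathbb R$ such that
$$\begin{aligned}
h_\gamma&\ge h_{\gamma^+}+1 &&\text{for non-terminal }\gamma, &&\text{(P1)}\\
h_\gamma&\ge h_\alpha &&\text{whenever }G_{\gamma\alpha}>0, &&\text{(P2)}\\
h_\gamma&\ge \tfrac12(h_{\gamma^-}+h_{\gamma^+}) &&\text{for interior }\gamma. &&\text{(P3)}
\end{aligned}$$
Its *slopes* are $m_{i,k}=h_{i,k-1}-h_{i,k}$, so that $1\le m_{i,1}\le\dots\le m_{i,n_i}$. We denote by $h^*$ the least profile that is non-negative at the terminal indices, and by $\kappa$ the minimum of $\max_i m_{i,n_i}$ over all profiles.

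**Remark 1:** One can view $T^{-h_\alpha}$ as the price of a unit displacement of $x_\alpha$. Then (P1) charges a factor $1/T$ per integrator, and (P2) charges a state for the displacement it can cause elsewhere. Inequality (P3) corresponds to Landau's inequality, which bounds a first derivative in terms of the function and its second derivative.

The lower bounds will use the inequalities that hold with equality.

**Definition 6.** Anchored Pair: Let $U\subset\mathcal V$ and $h:U\to\mathbb R$. A *move* from $\gamma\in U$ is an instance of (P1), (P2), or (P3) that has left side $h_\gamma$, involves only indices in $U$, and holds with equality. It *leads to* each index on its right side. The pair $(U,h)$ is anchored if, from every index in $U$, some terminal index can be reached by a possibly empty sequence of moves.

**Lemma 1.** Under Condition (A), the following hold.

(a) There is a function $E:\mathcal V\to[1,2^n]$ such that $-E$ is a profile and $E_{\gamma^-}+E_{\gamma^+}-2E_\gamma\ge1$ for interior $\gamma$.

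(b) Both $h^*$ and $\kappa$ exist, are rational, and are given by linear programs. Moreover, $0\le h^*\le2^n$, $h^*$ vanishes at the terminal indices, and $(\mathcal V,h^*)$ is anchored.

(c) There is an anchored pair $(U,h)$ with $U\ne\emptyset$ such that, whenever $(i,n_i)\in U$,
$$(i,k)\in U\quad\text{and}\quad h_{i,k}\ge h_{i,n_i}+\kappa\qquad\text{for }0\le k<n_i. \tag{3}$$

**Proof of Lemma 1:** By Condition (A), no directed walk uses a chain edge twice. Let $\log_2E_\gamma\le n$ be the largest number of chain edges on a walk ending at $\gamma$. Then $E_{\gamma^+}\ge2E_\gamma$, and $E$ does not decrease along coupling edges. This proves (a).

Profiles therefore exist, and $\kappa$ is the attained value of a feasible rational linear program bounded below by 1. There is a subsystem $j$ with $m_{j,n_j}=\kappa$ in every minimizing profile. Otherwise, an average of $N$ minimizers would have all its last slopes below $\kappa$. Consider two nonempty sets of profiles:

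- $\mathcal P_1$, defined by $h_{i,n_i}\ge0$ for all $i$;
- $\mathcal P_2$, defined by $h_{i,n_i}\ge h_{i,n_i-1}-\kappa$ for all $i$, and $h_{j,n_j}=0$.

The right side of each defining inequality is nondecreasing in $h$, so both sets are closed under pointwise minima. Let $\mathcal P$ be either set, let $h$ be its pointwise infimum, and put $U=\{\gamma:h_\gamma>-\infty\}$. There is a sequence $h^r\in\mathcal P$ that decreases to $h$.

We claim that $(U,h)$ is anchored. Let $Z\subset U$ consist of the indices from which no terminal index can be reached. Then $Z$ contains no terminal index, and moves from $Z$ lead only to $Z$. Subtract $\epsilon>0$ from $h^r$ on $Z$. This preserves every inequality whose left index is outside $Z$. It also preserves the inequalities that are moves from $Z$, since both sides decrease by $\epsilon$. Each remaining inequality is strict for $h$, possibly with right side $-\infty$. Thus, for some fixed $\epsilon>0$ and all large $r$, the modified function belongs to $\mathcal P$. Since $h$ is the infimum, $Z$ must be empty.

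Members of $\mathcal P_1$ are non-negative by (P1), and $2^n-E\in\mathcal P_1$. Hence the infimum of $\mathcal P_1$ is a profile $h^*$ with $0\le h^*\le2^n$. It is the unique minimizer of $\sum_\gamma h_\gamma$ over $\mathcal P_1$ and is therefore rational. Lowering a terminal value preserves (P1)–(P3), so $h^*$ vanishes at the terminal indices. This proves (b).

For $\mathcal P_2$, we have $(j,n_j)\in U$ and $h_{j,n_j-1}=h_{j,n_j}+\kappa$. For $i\ne j$, lowering $h^r_{i,n_i}$ to $h^r_{i,n_i-1}-\kappa$ gives another member of $\mathcal P_2$. Hence $h_{i,n_i-1}\ge h_{i,n_i}+\kappa$ for every $i$. Together with (P1), this gives (3). ∎

We next construct local controllers from a profile $h$. Fix a positive vector $\theta$ indexed by $\mathcal V$, a number $\epsilon\in(0,1)$, and $M\ge1$. With $K=4/\epsilon$, define
$$\lambda=\frac{\xi^2}{\min\{T,1\}},\qquad q_\gamma=\theta_\gamma M^{-E_\gamma}\lambda^{h_\gamma},\qquad \varphi_{i,k}=K^k\frac{q_{i,k-1}}{q_{i,k}}. \tag{4}$$
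Thus $\varphi_{i,k}$ is a blow-up function of degree $2m_{i,k}$. Using backstepping coordinates [17], set
$$z_{i,1}=x_{i,1},\qquad z_{i,k+1}=x_{i,k+1}+\varphi_{i,k}z_{i,k},\qquad u_i=-\varphi_{i,n_i}z_{i,n_i}. \tag{5}$$
This feedback is linear and uses only $x_i$. Note that $z_{i,n_i+1}=0$.

**Lemma 2.** Suppose that Condition (A) holds and that $M$ is sufficiently large, independently of $T$. Then $V_i=\sum_{k=1}^{n_i}q_{i,k}|z_{i,k}|$ satisfies
$$\tfrac12\sum_{k=1}^{n_i}q_{i,k}|x_{i,k}|\le V_i\le2\sum_{k=1}^{n_i}q_{i,k}|x_{i,k}|. \tag{6}$$
Under (5), for arbitrary locally integrable signals $g_{i,k}$,
$$\dot V_i\le-\lambda V_i-(1-\epsilon)\sum_{k=0}^{n_i}q_{i,k}|x_{i,k+1}|+(1+\epsilon)\sum_{k=1}^{n_i}q_{i,k}|g_{i,k}|. \tag{7}$$

**Proof of Lemma 2:** We omit the index $i$ on the variables and put $\eta=\epsilon/(6n_i+4)$. We have $\lambda\ge1$ and $0\le\dot\lambda/\lambda\le2\lambda$. By Lemma 1(a), (P1), and (P3),
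$$\varphi_k\ge cM\lambda,\qquad \frac{q_k\varphi_{k-1}}{q_{k-1}}=K^{k-1}\frac{q_kq_{k-2}}{q_{k-1}^2}\le\frac CM\quad(k\ge2),$$
with $c,C>0$ independent of $M$, $t$, and $T$. For large $M$, it follows that
$$\max\Big\{\lambda,\frac{|\dot q_k|}{q_k},\frac{\dot\varphi_k}{\varphi_k}\Big\}\le\eta\varphi_k,\qquad q_k\varphi_{k-1}\le\eta q_{k-1}. \tag{8}$$
In particular, $q_k|z_k-x_k|\le\eta q_{k-1}|z_{k-1}|$ for $k\ge2$, which gives (6).

Let $y_k=q_k\varphi_k|z_k|=K^kq_{k-1}|z_k|$, $Y=\sum_ky_k$, and $S=\sum_kq_k|g_k|$. Then $q_{k-1}|z_k|\le y_k/K$. The closed-loop dynamics are
$$\dot z_k=-\varphi_kz_k+z_{k+1}+g_k+R_k,$$
where $R_1=0$ and $R_k=\frac{d}{dt}(\varphi_{k-1}z_{k-1})$ for $k\ge2$. These equations and (8) give
$$q_k|\dot z_k|\le Y+S+q_k|R_k|,\qquad q_k|R_k|\le\eta\big(q_{k-1}|\dot z_{k-1}|+Y\big).$$
Since $3\eta\le1$, induction on $k$ yields $q_k|R_k|\le3\eta(Y+S)$ and $q_k|\dot z_k|\le2(Y+S)$. Also, $\lambda V_i\le\eta Y$ and $\sum_k|\dot q_k||z_k|\le\eta Y$. Therefore
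$$\dot V_i+\lambda V_i\le-\Big(1-\frac1K-(3n_i+2)\eta\Big)Y+(1+3n_i\eta)S\le-\Big(1-\frac{3\epsilon}4\Big)Y+(1+\epsilon)S.$$
Finally, (5) gives $\sum_{k=0}^{n_i}q_k|x_{k+1}|\le(1+\epsilon/4)Y$. Since $(1-\epsilon)(1+\epsilon/4)\le1-3\epsilon/4$, inequality (7) follows. ∎

For the lower bounds, we need functions that the coupling can prevent from decreasing quickly. The desired coupling depends on the signs of several linear forms. A standard hysteresis construction realizes it against an arbitrary controller.

**Lemma 3.** Let $W(x)=\sum_rw_r|\ell_r(x)|$, with finitely many linear forms $\ell_r$ and weights $w_r\ge0$. Let $\mu\ge0$, and let $Q(x,u)$ be a linear combination of the $|x_\alpha|$ and $|u_i|$. Suppose that there are a constant $c$ and, for each vector $\sigma$ of signs $\pm1$, a constant admissible matrix $\Delta^\sigma$ such that
$$\sum_rw_r\sigma_r\ell_r(\dot x)\ge-\mu W(x)+Q(x,u)-c\delta \tag{9}$$
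for all $u$, all $\delta>0$, and all $x$ with $\sigma_r\ell_r(x)\ge-\delta$ for every $r$. Here $\dot x$ is the right side of (1) with $\Delta=\Delta^\sigma$.

Fix a causal controller, an initial state, a time $t_0\in[0,T)$, and $\omega>0$. Then every admissible coupling on $[0,t_0)$ has an admissible continuation such that, for all $t\in[t_0,T)$,
$$e^{\mu(t-t_0)}W(x(t))\ge W(x(t_0))-\omega+\int_{t_0}^te^{\mu(s-t_0)}Q(x(s),u(s))\,ds. \tag{10}$$

**Proof of Lemma 3:** Fix $\delta>0$ and choose initial signs with $\sigma_r\ell_r(x(t_0))\ge0$. Continue the coupling by $\Delta^\sigma$. At the first time when some $\sigma_r\ell_r(x)$ equals $-\delta$, reverse all signs for which this occurs and continue with the new matrix. Repeat this procedure. By causality, a switch does not alter the preceding trajectory.

Suppose that the switching times accumulate at $t_*<T$. Extend the coupling by zero after $t_*$. The resulting state agrees with the constructed one before $t_*$ and is continuous at $t_*$. However, some $\ell_r(x)$ takes both values $\pm\delta$ arbitrarily close to $t_*$, a contradiction. The construction therefore covers $[t_0,T)$.

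The function $\tilde W=\sum_rw_r\sigma_r\ell_r(x)$ equals $W$ at $t_0$ and has only upward jumps. Since $\sigma_r\ell_r\ge|\ell_r|-2\delta$, we have $W-2\delta\sum_rw_r\le\tilde W\le W$. Between switches, (9) gives $\dot{\tilde W}\ge-\mu\tilde W+Q-c'\delta$ with $c'$ independent of $\delta$. Integrating and choosing $\delta$ with $c'\delta Te^{\mu T}\le\omega$ proves (10). ∎

The next lemma is the main step. It turns an anchored pair into a reverse counterpart of Lemma 2. Its mixed terms play the role of the cross terms in hypocoercivity estimates [18].

**Lemma 4.** Let $(U,h)$ be anchored, and let $U_0$ be the set of terminal indices in $U$. There is a constant $C$, depending only on $(U,h)$ and the bounds $b_{\alpha\beta}$, with the following property. For every $\mu\ge1$, the hypotheses of Lemma 3 hold with a function $W_\mu$ satisfying
$$\sum_{\alpha\in U\cap\mathcal I}\mu^{h_\alpha}|x_\alpha|\le W_\mu(x)\le C\sum_{\alpha\in U\cap\mathcal I}\mu^{h_\alpha}|x_\alpha| \tag{11}$$
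and with
$$Q_\mu=\sum_{\gamma\in U\setminus U_0}\mu^{h_\gamma}|x_{\gamma^+}|-C\sum_{(i,n_i)\in U_0}\mu^{h_{i,n_i}}|u_i|. \tag{12}$$

**Proof of Lemma 4:** Let $d(\gamma)$ be the least number of moves from $\gamma$ to a terminal index. For each $\gamma\in U\setminus U_0$, select a move that leads to an index at distance $d(\gamma)-1$. Partition $U\setminus U_0$ into $U_1,U_2,U_3$ according to whether this move is (P1), (P2), or (P3).

Put $s_\gamma=2\cdot3^{|U|-d(\gamma)}$. The average of $s$ over the one or two indices to which the selected move leads is at least $\frac32s_\gamma\ge s_\gamma+1$. Choose $L\ge9$ with $Lb_{\alpha\beta}\ge6$ for every nonzero $b_{\alpha\beta}$. Define $p_\gamma=L^{s_\gamma}\mu^{h_\gamma}$ on $U$ and $p_\gamma=0$ elsewhere. Since moves are equalities,
$$9p_\gamma\le\mu p_{\gamma^+}\ \text{ on }U_1,\qquad 6p_\gamma\le(Gp)_\gamma\ \text{ on }U_2,\qquad 9p_\gamma\le\sqrt{p_{\gamma^-}p_{\gamma^+}}\ \text{ on }U_3. \tag{13}$$
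For $\gamma\in U_3$, set $a_\gamma=\sqrt{p_{\gamma^-}/p_{\gamma^+}}$ and $\ell_\gamma(x)=x_\gamma+x_{\gamma^+}/a_\gamma$. Then
$$p_\gamma a_\gamma\le p_{\gamma^-}/9,\qquad p_\gamma/a_\gamma\le p_{\gamma^+}/9. \tag{14}$$
Define
$$W_\mu(x)=\sum_{\alpha\in\mathcal I}p_\alpha|x_\alpha|+3\sum_{\gamma\in U_3}p_\gamma|\ell_\gamma(x)|.$$
By (14), this lies between $\sum_\alpha p_\alpha|x_\alpha|$ and five times that sum, which gives (11).

Assign signs $\sigma_\alpha$ to all coordinates $x_\alpha$ and signs $\sigma'_\gamma$ to the forms $\ell_\gamma$. Write the signed version of $W_\mu$ as $\sum_\alpha c_\alpha x_\alpha$. The terms indexed by $\alpha$ contribute either $\pm p_\alpha$ or $\pm p_\alpha\pm3p_\alpha$ to $c_\alpha$. The term $\ell_{\alpha^-}$, if present, contributes at most $p_\alpha/3$ in magnitude. Hence $|c_\alpha|\ge p_\alpha/2$ for every choice of signs. Choose
$$\Delta^\sigma_{\alpha\beta}=b_{\alpha\beta}\operatorname{sgn}(c_\alpha)\,\sigma_\beta .$$

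We now verify (9), whose left side is $\sum_\alpha c_\alpha(x_{\alpha^+}+g_\alpha)$. Put $D_\gamma=p_\gamma|x_{\gamma^+}|$ for $\gamma\in\mathcal V$. The terms $O(\delta)$ below are uniform in $x$ and $u$. By (2) and (13),
$$\sum_\alpha c_\alpha g_\alpha\ge\tfrac12\sum_\gamma(Gp)_\gamma|x_{\gamma^+}|-O(\delta)\ge3\sum_{U_2}D_\gamma-O(\delta).$$
The remaining part is
$$\sum_\alpha c_\alpha x_{\alpha^+}=\sum_{\alpha\in\mathcal I}p_\alpha\sigma_\alpha x_{\alpha^+}+\sum_{\gamma\in U_3}3p_\gamma\sigma'_\gamma\Big(x_{\gamma^+}+\frac{x_{\gamma^{++}}}{a_\gamma}\Big).$$
The first sum is at least $-\sum_UD_\gamma$. For the second, note that
$$\sigma'_\gamma x_{\gamma^+}=a_\gamma\sigma'_\gamma(\ell_\gamma-x_\gamma)\ge a_\gamma|\ell_\gamma|-a_\gamma|x_\gamma|-O(\delta)\ge|x_{\gamma^+}|-2a_\gamma|x_\gamma|-O(\delta).$$
By (14), its term indexed by $\gamma$ is therefore at least $3D_\gamma-\frac23D_{\gamma^-}-\frac13D_{\gamma^+}-O(\delta)$. Adding these estimates, the left side of (9) is, up to $O(\delta)$, at least
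$$3\sum_{U_2\cup U_3}D_\gamma-2\sum_UD_\gamma=\sum_{U\setminus U_0}D_\gamma-3\sum_{U_1}D_\gamma-2\sum_{U_0}D_\gamma.$$
By (13), $3\sum_{U_1}D_\gamma\le\mu W_\mu$. Thus (9), (11), and (12) hold with $C=5\max_\gamma L^{s_\gamma}$. ∎

## IV. Effort and Gain Growth of Interconnected Systems

We first verify that Condition (A) covers every case in which the problem is solvable. We then prove the two quantitative results.

**Theorem 1.** For any $T>0$, system (1) has a regulating causal controller if and only if Condition (A) holds. In that case, for every profile $h$, there are $\theta$, $\epsilon$, and $M$, independent of $T$, such that the feedback (5) makes $x$ and $u$ prescribed-time exponentially convergent for every admissible coupling.

**Proof of Theorem 1:** Suppose that Condition (A) holds. Choose $\rho_0\in(\rho(G),1)$ and $\theta=(\rho_0I-G)^{-1}\mathbf 1>0$, so that $G\theta\le\rho_0\theta$. The quantity $M^{-E_\gamma}\lambda^{h_\gamma}$ does not increase along coupling edges. Hence $Gq\le\rho_0q$ at all times.

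Choose $\epsilon$ with $(1+\epsilon)\rho_0\le1-\epsilon$, and choose $M$ as in Lemma 2. Summing (7) and using (2), we find that $V=\sum_iV_i$ satisfies
$$\dot V\le-\lambda V-(1-\epsilon)\sum_iq_{i,n_i}|u_i|. \tag{15}$$
Since $\int_0^t\lambda\,ds\ge\xi-1$, we obtain $V(t)\le V(0)e^{1-\xi}$. By (4)–(6), $|x|+|u|$ is bounded by $V$ times a polynomial in $\xi$. This proves sufficiency.

Suppose now that Condition (A) fails. We construct $\mu\ge0$ and a vector $p\ge0$, nonzero on $\mathcal I$ and zero at the terminal indices, such that
$$p_\gamma\le(Gp)_\gamma+\mu p_{\gamma^+}\qquad\text{for non-terminal }\gamma. \tag{16}$$
If $\rho(G)\ge1$, take $\mu=0$ and a non-negative Perron eigenvector of $G$. It has the required support because the terminal rows of $G$ and its columns outside $\mathcal I$ vanish.

Otherwise, there is a simple cycle $\gamma_1\to\dots\to\gamma_r\to\gamma_1$ whose last edge is a chain edge. Its vertices are interior, since each has both an incoming and an outgoing edge. Choose $B\ge1$ with $Bb_{\alpha\beta}\ge1$ for every nonzero $b_{\alpha\beta}$. Then (16) holds with $p_{\gamma_j}=B^j$, $p=0$ elsewhere, and $\mu=B^r$.

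In either case, take $W=\sum_{\alpha\in\mathcal I}p_\alpha|x_\alpha|$ and $\Delta^\sigma_{\alpha\beta}=b_{\alpha\beta}\sigma_\alpha\sigma_\beta$. By (2) and (16), the left side of (9) is at least
$$\sum_\gamma\big((Gp)_\gamma-p_\gamma\big)|x_{\gamma^+}|-O(\delta)\ge-\mu W-O(\delta).$$
If $W(x(0))>0$, Lemma 3 with $Q=0$ gives, against any controller, a coupling for which $W(x(t))\ge\frac12e^{-\mu T}W(x(0))$ on $[0,T)$. Hence no controller is regulating. ∎

**Theorem 2.** Suppose that Condition (A) holds. There are constants $c_1,c_2>0$, depending only on the subsystem orders and the bounds $b_{\alpha\beta}$, such that for all $T\in(0,1]$ and all $x_0$,
$$c_1\sum_{\alpha\in\mathcal I}T^{-h^*_\alpha}|x_{0,\alpha}|\ \le\ J_T(x_0)\ \le\ c_2\sum_{\alpha\in\mathcal I}T^{-h^*_\alpha}|x_{0,\alpha}|. \tag{17}$$
The decentralized linear feedback (5) with $h=h^*$ achieves the upper bound for all $x_0$ simultaneously.

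**Proof of Theorem 2:** Apply Theorem 1 with $h=h^*$. The weights $q_{i,n_i}$ are then positive constants independent of $T$. Integrating (15) bounds $\int_0^T|u|\,dt$ by a constant multiple of $V(0)$. Since $\lambda(0)=1/T$, the upper bound follows from (6).

For the lower bound, fix any regulating causal controller and $\omega>0$. The pair $(\mathcal V,h^*)$ is anchored by Lemma 1(b). Apply Lemmas 3 and 4 with $\mu=1/T$ and $t_0=0$. Since $h^*$ vanishes at the terminal indices, $Q_\mu\ge-C|u|$. Letting $t\to T$ in (10), we obtain an admissible coupling for which
$$eC\int_0^T|u|\,dt\ge W_\mu(x_0)-\omega.$$
Since $\omega$ is arbitrary, (11) gives the lower bound with $c_1=1/(eC)$. ∎

**Remark 2:** The exponents depend on which bounds $b_{\alpha\beta}$ are nonzero, but not on their sizes. The sizes affect $c_1$ and $c_2$, so weak couplings may show their effect only for very small $T$. For a given plant, centralization, nonlinearity, and memory together improve on (5) by at most a factor independent of $T\le1$ and $x_0$.

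We now fix the deadline and consider the growth of the gains. Say that a causal controller has *local gains of degree* $\nu\ge0$ if, for some constant $c$, all its trajectories satisfy
$$|u_i(t)|\le c\,\xi^\nu|x_i(t)|,\qquad i=1,\dots,N. \tag{18}$$
This covers decentralized linear state feedback with gains $O(\xi^\nu)$, including oscillating gains. Subject to (18), the controller may also be nonlinear and use global information.

**Theorem 3.** Suppose that Condition (A) holds, and fix $T>0$. Let $\nu^*$ be the infimum of those $\nu$ for which some causal controller with local gains of degree $\nu$ makes $x$ prescribed-time exponentially convergent for every initial state and admissible coupling. Then
$$2\kappa\le\nu^*\le2\kappa\max_in_i.$$

**Proof of Theorem 3:** Apply Theorem 1 with a profile attaining $\kappa$. Every $\varphi_{i,k}$ then has degree at most $2\kappa$. Since $u_i=-\sum_k\varphi_{i,k}\cdots\varphi_{i,n_i}x_{i,k}$, the upper bound follows.

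Conversely, suppose that a controller satisfies (18) with $\nu<2\kappa$. By increasing $\nu$, we may assume that $\kappa<\nu<2\kappa$. Take $(U,h)$ from Lemma 1(c) and $C$ from Lemma 4. Define
$$t_r=T(1-2^{-r}),\qquad \mu_r=\mu_02^{r\nu/\kappa},\qquad r=0,1,\dots,$$
where $\mu_0\ge1$ and $\mu_0^\kappa\ge2^\nu Cc$. On $[t_r,t_{r+1}]$ we have $\xi\le2^{r+1}$, so $C|u_i|\le\mu_r^\kappa|x_i|$. By (3) and (12), $Q_{\mu_r}\ge0$ on this interval.

Since $U$ contains a terminal index, we can choose $x(0)$ with $W_{\mu_0}(x(0))>0$. Apply Lemma 3 successively at the times $t_r$, with $\omega=\frac12W_{\mu_r}(x(t_r))$, keeping each continuation until $t_{r+1}$. This produces one admissible coupling on $[0,T)$ for which
$$W_{\mu_r}(x(t_{r+1}))\ge\tfrac12\exp(-\mu_rT2^{-r-1})\,W_{\mu_r}(x(t_r)).$$
By (11), there is a constant $C_1$ with $W_{\mu_{r+1}}\ge W_{\mu_r}/C_1$ and $W_{\mu_r}(x)\le C_1^{r+1}|x|$. Hence, with constants independent of $r$,
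$$\log|x(t_r)|\ge-C_2(r+1)-\sum_{l<r}\mu_lT2^{-l-1}\ge-C_3\,\xi(t_r)^{\nu/\kappa-1}.$$
Since $\nu/\kappa-1<1$, the state is not prescribed-time exponentially convergent. ∎

## V. Illustrative Examples

### A. Example 1: Cascade Interconnection

Let $n_1=4$ and $n_2=2$, and let the only coupling be $|g_{1,1}|\le b|x_{2,1}|$ with $b>0$. The only coupling edge is $(2,0)\to(1,1)$, so Condition (A) holds. Inequalities (P1), (P2), and (P3) successively give $h^*_{1,1}\ge3$, $h^*_{2,0}\ge3$, and $h^*_{2,1}\ge3/2$. The least profile is
$$(h^*_{1,0},\dots,h^*_{1,4})=(4,3,2,1,0),\qquad (h^*_{2,0},h^*_{2,1},h^*_{2,2})=(3,\tfrac32,0).$$
Removing a unit displacement of $x_{2,1}$ thus costs order $T^{-3/2}$, compared with $T^{-1}$ without coupling. The feedback (5) attains this with blow-up degrees two and three in the two subsystems.

The fractional exponent reflects a simple balance. Removing the displacement in time $\tau$ costs about $1/\tau$. Meanwhile, the coupling can displace $x_{1,1}$ by about $\tau$, which costs about $\tau T^{-3}$ to repair. The two costs agree at $\tau=T^{3/2}$.

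### B. Example 2: Feedback Interconnection

Consider $N$ subsystems of order four, coupled only through their first equations:
$$|g_{i,1}|\le b\big(|x_{i-1,4}|+|x_{i+1,1}|\big),\qquad b>0,$$
where terms with subsystem index $0$ or $N+1$ are omitted. The coupling edges are $(i,3)\to(i+1,1)$ and $(i+1,0)\to(i,1)$. No edge enters a vertex $(i,0)$, and every edge from another vertex increases $(i,k)$ lexicographically. The graph is therefore acyclic, and Condition (A) holds for every $b$.

For any profile, (P2) and (P3) give
$$m_{i+1,1}=h_{i+1,0}-h_{i+1,1}\ge h_{i,1}-h_{i,3}=m_{i,2}+m_{i,3}\ge2m_{i,1}.$$
Hence $m_{i,k}\ge2^{i-1}$. Starting from $h^*_{N,4}=0$ and using $h^*_{i,3}\ge h^*_{i+1,1}$, we obtain
$$h^*_{i,k}\ge5\cdot2^{N-1}-(k+1)2^{i-1},\qquad 0\le k\le3. \tag{19}$$
The right side, extended by zero at $k=4$, satisfies (P1)–(P3). Thus (19) is an equality. Using the same formula at $k=4$ instead gives a profile with slopes $2^{i-1}$, so $\kappa=2^{N-1}$. Theorems 2 and 3 yield
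$$\sup_{|x_0|\le1}J_T(x_0)\asymp T^{-(5\cdot2^{N-1}-2)}\quad(T\le1),\qquad 2^N\le\nu^*\le2^{N+2},$$
where $\asymp$ denotes equality up to factors independent of $T$.

If the terms $|x_{i+1,1}|$ are deleted, the system is a cascade, with effort exponent $2N+1$ and $\kappa=1$. For $N=10$, arbitrarily weak backward couplings thus raise the effort exponent from $21$ to $2558$. For known constant couplings, the exponent is at most $n-1=39$ by [12].

## VI. Conclusion

For interconnected integrator chains with entrywise bounded time-varying couplings, the worst-case $L^1$ effort of prescribed-time regulation was determined up to constant factors for $T\le1$. Its exponents form the least solution of a system of linear inequalities. The slopes of that solution give the blow-up degrees of a decentralized linear controller that attains the optimal order. The same inequalities show that the degree of local gains needed for prescribed-time exponential convergence can grow exponentially with the number of subsystems. Questions left open are the exact value of $\nu^*$, the exponents for energy and peak effort, and the extension to output feedback and couplings of superlinear growth.
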